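# Robust Faithfully Convex Programs without a Duality Gap under Spectral Norm Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constraints $\phi(Ax+b)+l^Tx+\beta\le 0$, where $\phi$ is strictly convex on $\mathbb R^p$, $p\ge2$, and the $p\times n$ matrix $A$ is known only up to a perturbation of bounded spectral norm. Such constraints are not concave in the uncertain parameter. We characterize the pairs $(\phi,A)$ for which the robust counterpart and the optimistic dual have the same value for all feasible data $b,l,\beta$ and all real-valued convex objectives. The answer is independent of the positive radius of uncertainty, and any finite number of such constraints can be combined without a constraint qualification. For radial $\phi$, a gap is possible exactly when $\operatorname{rank}A=p<n$. Conversely, only radial functions exclude a gap for all matrices with dependent rows. If $\phi$ is separable with identical nonquadratic terms and $n\ge3$, then almost every matrix has a gap for suitable data. We also settle the positive definite quadratic case, and show that recognizing a zero gap is hard for the existential theory of the reals.

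**Key words.** Robust convex programming, optimistic dual, zero duality gap, faithfully convex functions, spectral norm uncertainty.

**AMS subject classification.** 90C17, 90C25, 90C46, 52A20

## 1 Introduction

A function is *faithfully convex* if it can be written as $\phi(Ax+b)+l^Tx+\beta$ with $\phi$ strictly convex. Rockafellar [13] proved that feasible programs with such data have no Lagrangian duality gap. When the matrices are uncertain, the constraint functions become

$$g_i(x,\Delta_i)=\phi_i\big((A_i+\Delta_i)x+b_i\big)+l_i^Tx+\beta_i,\qquad \Delta_i\in\mathcal V_i:=\{\Delta\in\mathbb R^{p_i\times n}:\|\Delta\|_{\rm spec}\le\rho_i\}. \tag{1.1}$$

Throughout, $\phi_i:\mathbb R^{p_i}\to\mathbb R$ is strictly convex, $p_i\ge2$ and $\rho_i>0$. For a convex objective $f:\mathbb R^n\to\mathbb R$, the robust counterpart and the optimistic dual are

$$(RP)\qquad v(RP):=\inf\{f(x): g_i(x,\Delta_i)\le0\ \ \forall\Delta_i\in\mathcal V_i,\ i=1,\dots,m\},$$

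$$(OLD)\qquad v(OLD):=\sup_{\lambda_i\ge0,\ \Delta_i\in\mathcal V_i}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,\Delta_i)\Big\}.$$

One always has $v(RP)\ge v(OLD)$. The program has a *duality gap*, finite or infinite, if this inequality is strict.

Beck and Ben-Tal [2] proved equality for uncertain programs that are concave in the uncertain parameter and satisfy a Slater condition; see [17] for extensions. The abstract criteria in [5, 9, 10] do not assume concavity, but they leave a condition on dual objects to be verified. Jeyakumar, Li and Wang [10] verified theirs, without a Slater condition, for three classes that are affine in the parameter. Two of these are faithfully convex constraints under scenario uncertainty, and quadratic constraints whose Hessian lies in a spectral norm ball.

This suggests asking what happens when the spectral norm perturbation acts on the matrix of a faithfully convex function, as in (1.1). This is the standard model of robust least squares [3, 7], and it preserves convexity in $x$ automatically. However, $g_i$ is now convex in $\Delta_i$ rather than concave, and even a Slater point does not prevent a gap.

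For example, minimize $-x_3$ over $\mathbb R^3$ subject to $\|(A+\Delta)x\|^2\le1$, with $A=[\,I_2\ \ 0\,]$ and $\rho=\sqrt2$. The robust constraint is $\|Ax\|+\sqrt2\|x\|\le1$, so $v(RP)=-1/\sqrt2$. For fixed $\Delta$, the primal and dual values both equal $-\inf\{\|y\|:(A+\Delta)^Ty=e_3\}$. A vector $y$ solves this equation for some $\Delta$ exactly when $1+\|y\|^2\le2\|y\|^2$. Hence $v(OLD)=-1$.

Our aim is to determine exactly which pairs $(\phi,A)$ exclude a gap in every feasible program. We give a necessary and sufficient condition, called admissibility, which involves $A$ only through $n$ and $\ker A^T$ (Theorems 3.1 and 3.2). We then show the following.

1. For radial $\phi$, the pair is admissible unless $\operatorname{rank}A=p<n$. Radial functions are the only ones for which all matrices with dependent rows are admissible.
2. For $\phi(w)=\sum_j\theta(w_j)$ with $\theta$ nonquadratic and $n\ge3$, almost every matrix is inadmissible. This covers the logistic and exponential losses, and follows from an estimate valid for all strictly convex separable functions.
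3. For a positive definite quadratic form, admissibility is decided by its top eigenspace. Recognizing whether a given least squares program has zero gap is $\exists\mathbb R$-hard.

For unconstrained least squares, related optimality conditions involving a worst-case matrix appear in [14]. Bertsimas and Copenhaver [4] obtain a rigidity result of a similar flavour for a different question, namely when robustification equals regularization. The count of face dimensions in Lemma 3.1 is a classical device [6, 11]. The alternative between compactness and Slater's condition, used in Theorem 3.1, also rests on standard arguments.

Section 2 describes the worst-case perturbations. Section 3 proves the characterization, and Section 4 applies it to the three classes above. The appendix contains a perturbation lemma.

## 2 Preliminaries on Worst-Case Analysis

Vector norms are Euclidean, $B(z,r)$ is the closed ball, and $\mathcal L=\{(y,s)\in\mathbb R^p\times\mathbb R:\|y\|\le s\}$. We write co, int and bd for convex hull, interior and boundary. Standard facts of convex analysis are taken from [12].

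For a convex set $K$ and $\xi\in K$, let

$$T(K,\xi)=\{\eta:\xi\pm\epsilon\eta\in K\text{ for some }\epsilon>0\}.$$

This is the subspace parallel to the smallest face of $K$ containing $\xi$. If $N$ is a subspace, then

$$\xi\text{ is an extreme point of }K\cap(\xi+N)\iff T(K,\xi)\cap N=\{0\}. \tag{2.1}$$

**Lemma 2.1.** *(i)* ([8, Theorem VI.4.4.2]) *Let $U$ be compact, and let $h:\mathbb R^n\times U\to\mathbb R$ be continuous and convex in its first argument. The subdifferential of $\max_{u\in U}h(\cdot,u)$ at $x$ is the convex hull of the union of the sets $\partial_xh(x,u)$ over the maximizing $u$.*

*(ii)* (Bunt–Motzkin, see [16, Section 1.2]) *If a closed subset of $\mathbb R^p$ is not convex, then some point has two nearest points in it.*

We drop the index $i$ when discussing one constraint. Define the finite convex functions

$$\Phi(z,r)=\max_{\|u\|\le1}\phi(z+ru),\qquad G(x)=\max_{\Delta\in\mathcal V}g(x,\Delta)=\Phi(Ax+b,\rho\|x\|)+l^Tx+\beta .$$

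For $r>0$, let $W(z,r)$ be the set of maximizers of $\phi$ over $B(z,r)$, and put

$$S(z,r)=\{(y,\|y\|):y\in\partial\phi(w),\ w\in W(z,r)\}.$$

**Lemma 2.2.** *Let $r>0$.*

(i) *If $w\in W(z,r)$ and $y\in\partial\phi(w)$, then $y\ne0$ and $w=z+ry/\|y\|$.*

(ii) *$\partial\Phi(z,r)=\operatorname{co}S(z,r)\subseteq\mathcal L$ and $\partial\Phi(z,r)\cap\operatorname{bd}\mathcal L=S(z,r)$.*

(iii) *$\partial\Phi(z,r)$ meets $\operatorname{int}\mathcal L$ if and only if $W(z,r)$ has more than one point. For each $t>\inf\phi$, this happens at some $(z,r)$ with $r>0$ and $\Phi(z,r)=t$.*

*Proof.* For $w'\in B(z,r)$ we have $y^T(w'-w)\le\phi(w')-\phi(w)\le0$. If $y=0$, then $\phi$ is constant on the ball, which is impossible. So $w$ maximizes a nonzero linear function over the ball, and (i) follows.

Lemma 2.1(i), together with (i), gives $\partial\Phi=\operatorname{co}S$. A convex combination of points $(y_j,\|y_j\|)\in S$ with positive weights lies on $\operatorname{bd}\mathcal L$ exactly when the $y_j$ have a common direction. By (i), this means that they come from the same $w$. The combination then belongs to $S$, because $\partial\phi(w)$ is convex. This proves (ii) and the first part of (iii).

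The level set $\{\phi=t\}$ separates $\mathbb R^p$. Since $p\ge2$, it contains two points, and $\phi<t$ at their midpoint. So $\{\phi\ge t\}$ is not convex, and some $z$ has two nearest points in it, at a distance $r>0$. Then $\Phi(z,r)=t$, and both points belong to $W(z,r)$. □

Call $\Delta\in\mathcal V$ *active* at $x$ if $g(x,\Delta)=G(x)$. Let $\Gamma(x)$ be the union of the sets $\partial_xg(x,\Delta)$ over the active $\Delta$. Thus $\partial G(x)=\operatorname{co}\Gamma(x)$.

**Lemma 2.3.** *Let $x\ne0$, $a=x/\|x\|$ and $(z,r)=(Ax+b,\rho\|x\|)$. With $M_a(y,s):=A^Ty+\rho sa$, we have*

$$\Gamma(x)=M_aS(z,r)+l,\qquad \partial G(x)=M_a\partial\Phi(z,r)+l.$$

*Proof.* A matrix $\Delta\in\mathcal V$ is active exactly when $w=z+\Delta x\in W(z,r)$. Every $w\in W(z,r)$ arises in this way, from $\Delta=(w-z)x^T/\|x\|^2$. If $\Delta$ is active and $y\in\partial\phi(w)$, Lemma 2.2(i) gives $a^T\Delta^Ty=\rho\|y\|$. Since $\|\Delta^Ty\|\le\rho\|y\|$, it follows that $\Delta^Ty=\rho\|y\|a$. This proves the first formula, and taking convex hulls gives the second. □

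The next lemma will make constraint qualifications unnecessary.

**Lemma 2.4.** *The function $G$ is not constant on any ray.*

*Proof.* Suppose that $G$ is constant on $x(t)=x_0+td$, $t\ge0$, where $d\ne0$. Let $\Delta$ be active at $x(1)$. The convex function $t\mapsto g(x(t),\Delta)$ has an interior maximum, so it is constant, and $\Delta$ is active along the whole ray. Strict convexity forces $(A+\Delta)d=0$. Hence $w=(A+\Delta)x(t)+b$ is independent of $t$.

Take $y\in\partial\phi(w)$ and put $r_t=\rho\|x(t)\|$. By Lemma 2.2(i), $\phi\le\phi(w)$ on the balls $B(w-r_ty/\|y\|,r_t)$ for large $t$. Since $r_t\to\infty$, these balls cover the open half-space $\{w':y^T(w'-w)<0\}$. By continuity and the subgradient inequality, $\phi$ is constant on the bounding hyperplane. As $p\ge2$, this contradicts strict convexity. □

## 3 Characterizing Zero Duality Gap

The optimistic dual may use only one matrix per constraint. The difficulty therefore arises where several worst cases tie, as in Lemma 2.2(iii).

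**Definition 3.1.** *A **tie space** of $\phi$ is a subspace $T=T(\partial\Phi(z,r),\xi)$, where $r>0$ and $\xi\in\partial\Phi(z,r)\cap\operatorname{int}\mathcal L$. We write $T_0=\{e\in\mathbb R^p:(e,0)\in T\}$. For $A\in\mathbb R^{p\times n}$, the pair $(\phi,A)$ is **admissible** if*

$$T_0\cap\ker A^T\neq\{0\}\quad\text{for every tie space }T\text{ with }\dim T<n.$$

Tie spaces depend only on $\phi$, and they exist by Lemma 2.2(iii).

**Lemma 3.1.** *Let $(\phi,A)$ be admissible. Suppose that $x\ne0$ or that $\phi$ is differentiable at $b$. Then each $c\in\partial G(x)$ is a nonnegative multiple of an element of $\Gamma(x)$.*

*Proof.* If $x=0$, then $\Gamma(0)=\{(A+\Delta)^T\nabla\phi(b)+l:\Delta\in\mathcal V\}$ is convex, so it equals $\partial G(0)$. The case $c=0$ is trivial.

Let $x\ne0$ and $c\ne0$. In the notation of Lemma 2.3, put $K=\partial\Phi(z,r)$ and write $c=M_a\bar\xi+l$ with $\bar\xi\in K$. The subspace $N=M_a^{-1}(\mathbb Rc)$ has codimension at most $n-1$ and contains $\ker A^T\times\{0\}$.

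On the compact convex set $K\cap(\bar\xi+N)$ we have $M_a\xi+l=\tau(\xi)c$, where $\tau$ is affine and $\tau(\bar\xi)=1$. Let $\xi$ be an extreme point of this set that maximizes $\tau$, and let $T=T(K,\xi)$. By (2.1), $\dim T<n$ and $T_0\cap\ker A^T=\{0\}$. Admissibility implies $\xi\notin\operatorname{int}\mathcal L$, so $\xi\in S(z,r)$. Thus $\tau(\xi)c\in\Gamma(x)$ with $\tau(\xi)\ge1$. □

**Theorem 3.1. (Zero Gap without a Constraint Qualification)** *Let all pairs $(\phi_i,A_i)$ in (1.1) be admissible. Let $X\subseteq\mathbb R^n$ be closed and convex, and suppose that $F=\{x\in X:G_i(x)\le0,\ i=1,\dots,m\}\ne\emptyset$. Then, for every convex $f:\mathbb R^n\to\mathbb R$,*

$$\inf_{x\in F}f(x)=\sup_{\lambda_i\ge0,\ \Delta_i\in\mathcal V_i}\ \inf_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,\Delta_i)\Big\}. \tag{3.1}$$

*Proof.* Put $F_\delta=\{x\in X:G_i(x)\le\delta\text{ for all }i\}$ and $\vartheta(\delta)=\inf_{F_\delta}f$. By weak duality we may assume that $\vartheta(0)$ is finite.

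We first show that $\vartheta(\delta)\to\vartheta(0)$ as $\delta\downarrow0$. If $F$ is bounded, then each $F_\delta$ is compact, since it has the same recession cone as $F$, and the claim follows. If $F$ is unbounded, it contains a ray. By Lemma 2.4, each $G_i$ is negative somewhere on this ray. Averaging such points gives $\hat x\in X$ and $\gamma>0$ with $G_i(\hat x)\le-\gamma$ for all $i$. For $x\in F_\delta$, the point $(\gamma x+\delta\hat x)/(\gamma+\delta)$ lies in $F$. Hence

$$(\gamma+\delta)\vartheta(0)\le\gamma\vartheta(\delta)+\delta f(\hat x),$$

and the claim follows again.

It remains to show that the right side of (3.1) is at least $\vartheta(\delta)$ whenever $\delta>0$ and $\vartheta(\delta)$ is finite. Fix $x_0\in F$ and $\epsilon\in(0,1]$, and let $f_\epsilon=f+\epsilon\|\cdot\|^2$. Choose points $b_i^k\to b_i$ at which $\phi_i$ is differentiable. Let $g_i^k$ and $G_i^k$ be the functions obtained by replacing $b_i$ with $b_i^k$.

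For large $k$ we have $G_i^k(x_0)\le\delta/2$. Since $f_\epsilon$ has bounded sublevel sets, it has a minimizer $x_k$ over $\{x\in X:G_i^k(x)\le\delta\text{ for all }i\}$. As $f_\epsilon(x_k)\le f_\epsilon(x_0)$, we may assume that $x_k$ converges to a point of $F_\delta$.

The point $x_0$ is a Slater point of this relaxed problem. So there are $\mu_i\ge0$ and $c_i\in\partial G_i^k(x_k)$ such that

$$0\in\partial f_\epsilon(x_k)+\sum_i\mu_ic_i+N_X(x_k),\qquad \mu_i\big(G_i^k(x_k)-\delta\big)=0,$$

where $N_X$ is the normal cone. By Lemma 3.1, $c_i\in\tau_i\partial_xg_i^k(x_k,\Delta_i^k)$ for some $\tau_i\ge0$ and some active $\Delta_i^k$. With $\lambda_i^k=\mu_i\tau_i$, we obtain

$$f_\epsilon(x)+\sum_i\lambda_i^k\big(g_i^k(x,\Delta_i^k)-\delta\big)\ge f_\epsilon(x_k)\qquad\forall x\in X.$$

Taking $x=x_0$ shows that the $\lambda_i^k$ are bounded. Passing to a subsequence, we find $\lambda_i\ge0$ and $\Delta_i\in\mathcal V_i$, depending on $\epsilon$, such that

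$$f(x)+\epsilon\|x\|^2+\sum_i\lambda_i\big(g_i(x,\Delta_i)-\delta\big)\ge\vartheta(\delta)\qquad\forall x\in X. \tag{3.2}$$

Taking $x=x_0$ again gives $\delta\sum_i\lambda_i\le f(x_0)+\|x_0\|^2-\vartheta(\delta)$. We may therefore let $\epsilon\to0$ along a sequence, and obtain (3.2) with $\epsilon=0$ for suitable $\lambda_i$ and $\Delta_i$. This is the required bound. □

**Corollary 3.1.** *Consider an uncertain convex system that has no duality gap for any real-valued convex objective. Add finitely many constraints (1.1) with admissible pairs. If the enlarged robust system is feasible, then it has the same property.*

*Proof.* Apply (3.1) with $X$ the robust feasible set of the original system. Then apply the hypothesis to each objective $f+\sum_i\lambda_ig_i(\cdot,\Delta_i)$. □

Thus admissible constraints can be added to the gap-free systems of [10]. For the converse of Theorem 3.1 we need a test for individual programs. The *robust Slater condition* means that some $\hat x$ satisfies $G_i(\hat x)<0$ for all $i$.

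**Lemma 3.2.** *Assume the robust Slater condition, and let $\bar x$ solve (RP) with $f(x)=c^Tx$. Then $v(RP)=v(OLD)$ if and only if there are $\lambda_i\ge0$ and $c_i\in\Gamma_i(\bar x)$ such that $\lambda_iG_i(\bar x)=0$ and $c+\sum_i\lambda_ic_i=0$.*

*Proof.* If such data exist, then $\bar x$ minimizes the corresponding Lagrangian, with value $f(\bar x)$.

Conversely, the objective of (OLD) is upper semicontinuous in $(\lambda,\Delta)$ and is at most $f(\hat x)+\sum_i\lambda_iG_i(\hat x)$. If its supremum is $f(\bar x)$, it is therefore attained. At a maximizer,

$$f(\bar x)\le f(\bar x)+\sum_i\lambda_ig_i(\bar x,\Delta_i)\le f(\bar x)+\sum_i\lambda_iG_i(\bar x)\le f(\bar x).$$

So $\bar x$ minimizes the Lagrangian, and whenever $\lambda_i>0$ the matrix $\Delta_i$ is active and $G_i(\bar x)=0$. The sum rule for subdifferentials completes the proof. □

**Theorem 3.2. (Characterization)** *Let $\phi:\mathbb R^p\to\mathbb R$ be strictly convex, $p\ge2$, $A\in\mathbb R^{p\times n}$ and $\rho>0$. For programs with the single constraint (1.1), the following are equivalent.*

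(i) *$(\phi,A)$ is admissible.*

(ii) *$v(RP)=v(OLD)$ for all $b,l,\beta$ for which (RP) is feasible and all convex $f:\mathbb R^n\to\mathbb R$.*

(iii) *$v(RP)=v(OLD)$ for all $b,l,\beta$ satisfying the robust Slater condition and all linear $f$ for which (RP) has a solution.*

*Proof.* [(i) ⇒ (ii) ⇒ (iii)] The first implication is Theorem 3.1, and the second is immediate.

[(iii) ⇒ (i)] Suppose that a tie space $T=T(\partial\Phi(z,r),\xi)$ has $\dim T<n$ and $T_0\cap\ker A^T=\{0\}$.

We first choose a unit vector $a$ such that $M_a$ is injective on $T$. If $T=T_0\times\{0\}$, any $a$ will do. Otherwise $T=(T_0\times\{0\})\oplus\mathbb R(y_0,1)$, and we need $\rho a\notin A^TT_0-A^Ty_0$. This affine set has dimension at most $n-2$, so such an $a$ exists.

Next choose $c\in\mathbb R^n\setminus M_a(T)$ and put $N=M_a^{-1}(\mathbb Rc)$. Then $T\cap N=\{0\}$, so $\xi$ is an extreme point of $\partial\Phi(z,r)\cap(\xi+N)$. By Lemma A.1, we may perturb $(z,r)$ and $\xi$, keeping $a,c,N$ fixed, so that

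$$r>0,\qquad\xi\in\operatorname{int}\mathcal L,\qquad\partial\Phi(z,r)\cap(\xi+N)=\{\xi\}. \tag{3.3}$$

Set $\bar x=ra/\rho$, $b=z-A\bar x$ and $l=-M_a\xi-c$. Choose $\beta$ so that $G(\bar x)=0$. By Lemma 2.3,

$$\partial G(\bar x)=\{M_a(\xi'-\xi)-c:\xi'\in\partial\Phi(z,r)\}.$$

By (3.3), only $\xi'=\xi$ gives a point of $\mathbb Rc$. Since $\xi\notin S(z,r)$, it follows that

$$\partial G(\bar x)\cap\mathbb Rc=\{-c\},\qquad\Gamma(\bar x)\cap\mathbb Rc=\emptyset .$$

The first relation shows that $\bar x$ minimizes $c^Tx$ over $\{G\le0\}$. It also shows that $0\notin\partial G(\bar x)$, so the robust Slater condition holds. The second relation and Lemma 3.2 give $v(OLD)<v(RP)$, contrary to (iii). □

By [10, Theorem 3.2], statement (ii) says that the characteristic cone $\operatorname{epi}g^\diamond$ of that paper is closed and convex for all feasible $b,l,\beta$.

Much of the criterion is captured by one integer. Define

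$$\kappa(\phi)=\min\{\dim T_0:T\text{ is a tie space of }\phi\}\in\{0,\dots,p\}.$$

**Corollary 3.2.** *If $\operatorname{rank}A<\kappa(\phi)$ or $n\le\kappa(\phi)$, then $(\phi,A)$ is admissible. If $n\ge\kappa(\phi)+2$, then $(\phi,A)$ is inadmissible for almost every $A\in\mathbb R^{p\times n}$, and for some $A$ of rank $\kappa(\phi)$.*

*Proof.* Every tie space satisfies $\dim T\ge\dim T_0\ge\kappa(\phi)$, which gives the first assertion. For the second, take $T$ with $\dim T_0=\kappa(\phi)$. Then $\dim T\le\kappa(\phi)+1<n$, so the pair is inadmissible whenever $A^T$ is injective on $T_0$. This holds for almost every $A$, and for any $A$ with range $T_0$. □

**Example 3.1.** The assumption $p\ge2$ is needed. The function $\phi(w)=e^w$ on $\mathbb R$ has no ties. Take $A=(-1,0)$, $\rho=1$ and the constraint $e^{(A+\Delta)x}\le1$. The robust feasible set is $\{x:\|x\|\le x_1\}$, so $v(RP)=0$ for $f(x)=x_2$. But $A+\Delta$ is never a positive multiple of $(0,-1)$, so $v(OLD)=-\infty$.

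## 4 Robust Convex Problems with and without a Duality Gap

We now examine the tie spaces of three classes of functions. In each case $\phi$ is strictly convex and $p\ge2$.

### 4.1 Radial constraints & spectral norm uncertainty

We call $\phi$ *radial* if $\phi(w)$ depends only on $\|w-w_0\|$ for some $w_0$. For $t>\inf\phi$, let $C_t=\{\phi\le t\}$.

**Lemma 4.1.** *All tie spaces have dimension at least $p$ if and only if each $C_t$ is a ball $B(z(t),r(t))$. In this case $z(\cdot)$ and $r(\cdot)$ have one-sided derivatives, and the tie spaces of dimension $p$ are exactly the kernels of the functionals*

$$\ell_t^\pm(y,s)=y^Tz'_\pm(t)+s\,r'_\pm(t),\qquad t>\inf\phi .$$

*Proof.* Assume the dimension bound and fix $t$. By Lemma 2.2(iii), there is $(z,r)$ with $r>0$ and $\Phi(z,r)=t$ such that $K=\partial\Phi(z,r)$ meets $\operatorname{int}\mathcal L$. Let $E$ be a face of $K$ of least dimension that meets $\operatorname{int}\mathcal L$. The last point of $K$ on a ray from the origin through $K\cap\operatorname{int}\mathcal L$ is a boundary point of $K$. Hence $\dim E\le p$, and so $\dim E=p$.

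By minimality, the relative boundary of $E$ lies in $\operatorname{bd}\mathcal L$. Therefore $E=\mathcal L\cap\operatorname{aff}E$. A bounded hyperplane section of $\mathcal L$ through an interior point meets every ray of $\mathcal L$. Lemma 2.2(i) and (ii) now show that $W(z,r)$ is the whole sphere. Thus $\phi=t$ on this sphere, and strict convexity gives $C_t=B(z,r)$.

Conversely, let $C_t=B(z(t),r(t))$ for all $t>\inf\phi$. If $W(z,r)$ has two points, then $B(z,r)$ is contained in some $C_t$ and touches its boundary twice, so it equals $C_t$. Hence ties occur exactly at the points $(z(t),r(t))$.

For a unit vector $u$, the function

$$h_u(t)=\max_{w\in C_t}u^Tw=u^Tz(t)+r(t)$$

is concave and strictly increasing. So $z$ and $r$ have one-sided derivatives, and $0<\ell_t^+\le\ell_t^-$ on $\mathcal L\setminus\{0\}$. For $s>0$, the inclusion $su\in\partial\phi(z(t)+r(t)u)$ is equivalent to

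$$t'-t\ge s\big(h_u(t')-h_u(t)\big)\qquad\forall t'>\inf\phi,$$

that is, to $\ell_t^+(su,s)\le1\le\ell_t^-(su,s)$. We claim that

$$\partial\Phi(z(t),r(t))=\{\xi\in\mathcal L:\ell_t^+(\xi)\le1\le\ell_t^-(\xi)\}. \tag{4.1}$$

The right side is convex, and we have just seen that its intersection with $\operatorname{bd}\mathcal L$ is $S=S(z(t),r(t))$. Each of its points lies on a segment joining the compact sections $\mathcal L\cap\{\ell_t^\pm=1\}$, whose relative boundaries lie in $S$. So it equals $\operatorname{co}S$, which proves (4.1).

Finally, either $\ell_t^+=\ell_t^-$, or $\ell_t^+<\ell_t^-$ on $\operatorname{int}\mathcal L$. Thus the tie spaces arising from (4.1) are $\ker\ell_t^+$, $\ker\ell_t^-$ and possibly $\mathbb R^{p+1}$. □

**Theorem 4.1.** (i) *If $\phi$ is radial, then $(\phi,A)$ is inadmissible if and only if $\operatorname{rank}A=p<n$.*

(ii) *If $(\phi,A)$ is admissible for every $n$ and every $A\in\mathbb R^{p\times n}$ of rank less than $p$, then $\phi$ is radial.*

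(iii) *If $A$ is square and nonsingular, then $(\phi,A)$ is admissible if and only if all the sets $C_t$ are Euclidean balls.*

*Proof.* (i) The sets $C_t$ are concentric balls. By Lemma 4.1, the tie spaces are $\mathbb R^p\times\{0\}$ and possibly $\mathbb R^{p+1}$. Now apply Definition 3.1.

(ii) Corollary 3.2 gives $\kappa(\phi)=p$. So Lemma 4.1 applies, and each $\ker\ell_t^\pm$ contains $\mathbb R^p\times\{0\}$. Hence $z'_\pm(t)=0$ for all $t$, and the balls $C_t$ are concentric.

(iii) Here admissibility means that no tie space has dimension less than $p$. □

In particular, every feasible program with constraints

$$\|(A_i+\Delta_i)x+b_i\|^2+l_i^Tx+\beta_i\le0$$

has zero gap if each $A_i$ has at least as many rows as columns. This is the counterpart of [10, Theorem 4.3] when the uncertainty is placed in a factor of the Hessian.

### 4.2 Separable constraints & spectral norm uncertainty

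We first express tie spaces through the conjugate $\Phi^*$. From $\phi=\phi^{**}$ we get

$$\Phi(z,r)=\sup\{z^Ty+rs-\phi^*(y):|s|\le\|y\|\}. \tag{4.2}$$

Together with $\Phi(z,0)=\phi(z)$, this gives

$$\Phi^*(y,s)\ge\phi^*(y),\quad\text{with equality if }|s|\le\|y\|. \tag{4.3}$$

The set $\partial\Phi(z,r)$ consists of the minimizers of $\Phi^*(y,s)-z^Ty-rs$. Hence, for $\xi$ in this set,

$$T(\partial\Phi(z,r),\xi)=\{\eta:\Phi^*\text{ is finite and affine on }[\xi-\epsilon\eta,\xi+\epsilon\eta]\text{ for some }\epsilon>0\}. \tag{4.4}$$

**Lemma 4.2.** *Let $\nu>0$ and suppose that $H=\phi^*-\frac\nu2\|\cdot\|^2$ is convex. Suppose also that there are a nonzero subspace $Z$ and a vector $\alpha$ with $H(y+e)=H(y)+\alpha^Te$ for all $y$ and all $e\in Z$. Then*

$$\Phi^*(y,s)=H(y)+\tfrac\nu2\max\{\|y\|,|s|\}^2,$$

*and every tie space contains $Z\times\{0\}$.*

*Proof.* Denote the right side by $R$. It is proper, closed and convex, and by (4.3) it agrees with $\Phi^*$ when $|s|\le\|y\|$. By (4.2), $\Phi\le R^*$, so $\Phi^*\ge R$.

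Let $\|y\|<|s|$ and $R(y,s)<\infty$. Take a chord of the ball $B(0,|s|)$ through $y$ with direction in $Z$. On this chord, $R(\cdot,s)$ is affine and agrees with $\Phi^*(\cdot,s)$ at the endpoints. Convexity gives $\Phi^*(y,s)\le R(y,s)$. The last assertion follows from (4.4). □

Now let $\phi(w)=\sum_{j=1}^p\theta_j(w_j)$, where each $\theta_j:\mathbb R\to\mathbb R$ is strictly convex. Call $\theta_j$ *dominant* if it is a quadratic polynomial and $\theta_j-\theta_k$ is convex for every $k$.

**Theorem 4.2.** *If $d$ is the number of dominant terms, then*

$$d\le\kappa(\phi)\le\max\{d,1\}.$$

*Proof.* We use two standard facts. First, for $\nu>0$, the function $\frac1{2\nu}t^2-\theta_j(t)$ is convex if and only if $\theta_j^*(t)-\frac\nu2t^2$ is convex [1, Proposition 14.2]. Second, $\theta_j^*$ is differentiable on the nonempty interval $D_j=\operatorname{int}\operatorname{dom}\theta_j^*$ and has no subgradients elsewhere [12, Theorems 26.1 and 26.3]. Put $D=\prod_jD_j$.

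If $d\ge1$, the dominant terms have a common second derivative $1/\nu$. Lemma 4.2 applies with $Z$ the corresponding coordinate subspace, so $\kappa(\phi)\ge d$. It remains to assume $\kappa(\phi)\ge2$ and prove $d\ge\kappa(\phi)$.

*Step 1: at a tie, the ratio $r/s$ lies in a fixed countable set.* Let $\Lambda$ be the set of numbers $\nu$ such that some $(\theta_j^*)'$ is affine with slope $\nu$ on a nonempty open interval. Each such interval contains a rational number, so $\Lambda$ is countable. We show that

$$r>0,\quad(\bar y,s)\in\partial\Phi(z,r)\cap\operatorname{int}\mathcal L\quad\Longrightarrow\quad r/s\in\Lambda. \tag{4.5}$$

Let $C=\{y:(y,s)\in\partial\Phi(z,r)\}$ and $P=\{y\in C:\|y\|=s\}$. Since $\kappa(\phi)\ge2$, every $y\in C\setminus P$ has $\dim T(C,y)\ge2$. So $P$ is the set of extreme points of $C$, and it has more than one element.

We claim that $P$ is connected. Otherwise it is a disjoint union of nonempty compact sets $P_1,P_2$. Let $E$ be a face of $C$ of least dimension that meets both. If $E$ were a segment, its midpoint $y\in C\setminus P$ would have $\dim T(C,y)=1$. Hence $\dim E\ge2$.

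For $k=1,2$, let $U_k$ be the set of unit vectors $e$ parallel to $E$ such that $e^Ty$ attains its maximum over $E$ at a point of $P_k$. These sets are closed and nonempty, and they cover a connected sphere, so they intersect. A common element exposes a proper face of $E$ meeting both $P_1$ and $P_2$. This contradiction proves the claim.

Some coordinate $y_j$ therefore ranges over a nondegenerate interval as $y$ ranges over $P$. By Lemma 2.2, each $y\in P$ satisfies $y\in\partial\phi(z+ry/s)$. Thus $(\theta_j^*)'(y_j)=z_j+(r/s)y_j$, which proves (4.5).

*Step 2: the ratio is constant.* We note that

$$(y,\|y\|)\in\operatorname{int}\operatorname{dom}\Phi^*\qquad\forall y\in D. \tag{4.6}$$

Indeed, choose $e\ne0$ orthogonal to $y$ with $y\pm e\in D$. For $(y',s')$ near $(y,\|y\|)$, both points $(y'\pm e,s')$ lie in $\operatorname{dom}\Phi^*$ by (4.3), and hence so does their midpoint.

Let $\Omega=\operatorname{int}\operatorname{dom}\Phi^*\cap\operatorname{int}\mathcal L$, an open convex set. By (4.6) and Lemma 2.2(ii), it contains all the points $(\bar y,s)$ occurring in (4.5).

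For $(y,s)\in\Omega$, consider the nonempty interval $\{r/s:(z,r)\in\partial\Phi^*(y,s)\}$. Since $\Phi^*$ is even in $s$, all these $r$ are nonnegative. By (4.5) the interval lies in $\Lambda\cup\{0\}$, so it is a single point $\nu(y,s)$. The function $\nu$ is continuous, because $\partial\Phi^*$ has closed graph and is locally bounded on $\Omega$. Having countable range, it is constant. The constant is positive because ties exist.

For $y\in D$, we integrate in $s$ starting from $s=\|y\|$, using (4.3) and (4.6). This gives

$$\Phi^*(y,s)=\sum_jH_j(y_j)+\tfrac\nu2s^2\quad\text{on }\Omega,\qquad H_j(t):=\theta_j^*(t)-\tfrac\nu2t^2. \tag{4.7}$$

*Step 3: counting the dominant terms.* By (4.3) and (4.6), the projection of $\Omega$ to $\mathbb R^p$ is $D$. So (4.7) shows that each $H_j$ is locally convex, and hence convex, on $D_j$. Since $\theta_j^*$ is closed, $H_j$ is convex on $\mathbb R$. Consequently every function $\frac1{2\nu}t^2-\theta_j(t)$ is convex.

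Let $J$ be the set of $j$ for which $H_j$ is affine on $D_j$. For $j\in J$ we have $D_j=\mathbb R$, since otherwise $\theta_j^*$ would have a subgradient at an endpoint. So $\theta_j$ is quadratic with second derivative $1/\nu$, and it is dominant.

Choose $y\in D$ such that, for each $j\notin J$, the function $H_j$ is not affine on any neighbourhood of $y_j$. Choose $s$ with $(y,s)\in\Omega$. Then $(y,s)\in\partial\Phi(z,\nu s)$ for some $z$. By (4.4) and (4.7), the corresponding tie space has $e_j=0$ for all $e\in T_0$ and $j\notin J$. Thus $\kappa(\phi)\le|J|\le d$. □

**Corollary 4.1.** *Let $\phi(w)=\sum_{j=1}^p\theta(w_j)$, where $\theta:\mathbb R\to\mathbb R$ is strictly convex and not a quadratic polynomial. Let $p\ge2$ and $n\ge3$. For almost every $A\in\mathbb R^{p\times n}$ and every $\rho>0$, there are $b,l,\beta$ and a linear objective such that the robust Slater condition holds and $v(OLD)<v(RP)$.*

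*Proof.* Here $d=0$, so $\kappa(\phi)\le1$. Apply Corollary 3.2 and Theorem 3.2. □

This covers $\theta(t)=e^t$, $\theta(t)=\log(1+e^t)$, and $\theta(t)=|t|^q$ with $q>1$, $q\ne2$, regardless of the number of rows.

### 4.3 Quadratic constraints & spectral norm uncertainty

**Theorem 4.3.** *Let $\phi(w)=w^TQw$ with $Q$ symmetric positive definite, and let $Z$ be the eigenspace of the largest eigenvalue of $Q$. Then $(\phi,A)$ is admissible if and only if*

$$n\le\dim Z\qquad\text{or}\qquad Z\cap\ker A^T\ne\{0\}.$$

*Proof.* Apply Lemma 4.2 with $\nu=1/(2\lambda_{\max})$. The function

$$H(y)=\tfrac14y^T(Q^{-1}-\lambda_{\max}^{-1}I)y$$

is a positive semidefinite form with kernel $Z$. By (4.4), the only tie space is $Z\times\{0\}$. □

With inadmissible pairs, some programs have a gap and others do not. We close by showing that it is hard to tell them apart. Recall that $\exists\mathbb R$ is the complexity class of the existential theory of the reals, and that it contains NP. Schaefer [15] proved that the following *unit linkage problem* is $\exists\mathbb R$-complete: given a graph, can its vertices be placed in the plane, not necessarily at distinct points, so that every edge has length one?

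**Theorem 4.4.** *Deciding whether $v(RP)=v(OLD)$ is $\exists\mathbb R$-hard. This holds even when all $\phi_i=\|\cdot\|^2$, $p_i=2$ and $\rho_i=1$, the objective is linear, the robust Slater condition holds, and all data are integers of absolute value at most $2$.*

*Proof.* Orient the $m$ edges of a given graph, which we may assume contains a cycle. Let $(C_{ji})\in\{0,\pm1\}^{k\times m}$ be the signed incidence matrix of the fundamental cycles of a spanning forest. A placement with unit edges exists exactly when there are unit vectors $u_i\in\mathbb R^2$ such that

$$\sum_{i=1}^mC_{ji}u_i=0,\qquad j=1,\dots,k. \tag{4.8}$$

Use the variables $x=(\omega,\eta,t)\in(\mathbb R^2)^k\times\mathbb R\times\mathbb R^m$, and define

$$A_ix=\sum_jC_{ji}\omega_j,\qquad f(x)=\sum_it_i,\qquad g_i(x,\Delta_i)=\|(A_i+\Delta_i)x\|^2-2\eta-t_i+1.$$

Then

$$G_i(x)=(\|A_ix\|+\|x\|)^2-2\eta-t_i+1\ge(\eta-1)^2-t_i.$$

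So $\bar x=(0,1,0)$ solves (RP), and $G_i(\bar x)=0$ for all $i$. The robust Slater condition holds at the point with $\omega=0$, $\eta=1$ and all $t_i=1/(2m)$.

By Lemma 2.3, $\Gamma_i(\bar x)=\{2A_i^Tu-e_{t_i}:\|u\|=1\}$, where $e_{t_i}$ is the coordinate vector of $t_i$. In the equation of Lemma 3.2, the $t$-coordinates force all $\lambda_i=1$, and the remaining coordinates give (4.8). Thus the gap is zero exactly when the placement exists. □

Appending a zero row to each $A_i$, and one more row to each $\Delta_i$, leaves the functions $G_i$ and hence (RP) unchanged. By Theorems 3.1 and 4.1, it closes the gap in all these programs, as well as in the example of the Introduction.

## Appendix: A Perturbation Lemma

The following is a variant of Straszewicz's theorem for sections of subdifferentials.

**Lemma A.1.** *Let $\Psi:\mathbb R^q\to\mathbb R$ be convex, let $N$ be a subspace, and let $\xi$ be an extreme point of $\partial\Psi(\zeta)\cap(\xi+N)$. Then there are $\zeta_k\to\zeta$ and $\xi_k\to\xi$ such that $\partial\Psi(\zeta_k)\cap(\xi_k+N)=\{\xi_k\}$.*

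*Proof.* Define the finite convex function

$$\chi(\omega)=\min_{e\in N^\perp}\Big\{\Psi(\omega+e)-\xi^Te+\tfrac12\|e\|^2\Big\},$$

and let $e(\omega)$ be the unique minimizer. A vector $\eta$ belongs to $\partial\chi(\omega)$ exactly when $(\eta,0)$ is a subgradient at $(\omega,e(\omega))$ of the expression in braces, viewed as a function on $\mathbb R^q\times N^\perp$. Hence

$$\partial\chi(\omega)=\partial\Psi(\omega+e(\omega))\cap\big(\xi-e(\omega)+N\big). \tag{A.1}$$

Since $\xi\in\partial\Psi(\zeta)$, we have $e(\zeta)=0$. So $\xi$ is an extreme point of $\partial\chi(\zeta)$.

By [12, Theorem 25.6], $\partial\chi(\zeta)$ is the convex hull of the compact set of limits of gradients of $\chi$ at points tending to $\zeta$. Its extreme point $\xi$ is therefore such a limit, say $\xi_k=\nabla\chi(\omega_k)\to\xi$ with $\omega_k\to\zeta$. By (A.1), $e(\omega_k)$ is the orthogonal projection of $\xi-\xi_k$ onto $N^\perp$, so it tends to zero. The points $\zeta_k=\omega_k+e(\omega_k)$ have the required property. □
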